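\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Front}{\operatorname{Front}}

\title{The Computational Cost of Stability on Equivalent Instances\\ in Fair Allocation of Indivisible Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two additive valuations are equivalent if they rank all bundles in the same way. Menon and Larson require an approximately-stable algorithm to give an agent the same utility under equivalent reports. We ask how fair a deterministic, polynomial-time, Pareto optimal (PO) algorithm can be under this requirement alone, when values are written in binary.

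We show that it must be close to a dictatorship, assuming that the shortest independent vectors problem on lattices is hard to approximate within polynomial factors. Fix the number of agents and any $\eta>0$. Then for infinitely many $m$, on most instances from a simple distribution with identical valuations and $m$ goods of comparable value, all agents but one receive at most $m^\eta$ goods. Under the same assumption, no such algorithm is envy-free up to one good (EF1), which answers a question of Menon and Larson.

In contrast, for two agents we give an approximately-stable algorithm that is EF1 and $(1+\eps)$-PO, runs in time polynomial in $m$ and $1/\eps$, and only ever compares bundles. Under the lattice assumption, $1/\eps$ cannot be replaced by $\log(1/\eps)$.
\end{abstract}

\section{Introduction}

An agent who spreads 1000 points over a set of goods tells us more than her preferences. Many different spreads rank every pair of bundles in the same way, and she has to pick one of them. Her choice has no bearing on which allocations are Pareto optimal (PO) or envy-free up to one good (EF1). It can nevertheless decide what she receives.

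Consider Table~\ref{tab:ex}. Any two bundles differ in value by at least 10 for agent B, and each report of agent A is at $L_1$ distance 6 from B's. So all three valuations order the sixteen bundles identically. The usual polynomial-time method for two agents, a discrete form of the adjusted winner protocol \cite{BT96}, sorts the goods by the ratio of A's value to B's and gives A a prefix for which the allocation is EF1. Exactly one prefix works for each report. Agent A gets $\{g_1,g_2\}$ with the first report and $\{g_3,g_4\}$ with the second. Measured by the first report, her utility falls from 643 to 357, although no preference of hers has changed.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
 & $g_1$ & $g_2$ & $g_3$ & $g_4$\\ \hline
A, first report & 352 & 291 & 199 & 158\\
A, second report & 348 & 289 & 201 & 162\\
B & 350 & 290 & 200 & 160
\end{tabular}
\caption{Two reports that express the same preferences.}\label{tab:ex}
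\end{table}

Menon and Larson \cite{ML20} exclude this behaviour in the first clause of their definition of approximate-stability. We call an algorithm that satisfies this clause \emph{invariant}. Their rank-leximin algorithm for two agents is invariant, EF1 and PO, but it takes exponential time. Giving everything to one agent is invariant, PO and fast, but it is as unfair as possible. This suggests our question: \emph{how fair can a polynomial-time PO algorithm be if it responds only to preferences, and not to the numbers chosen to express them?}

Our answer is that it can hardly be fair at all, unless lattice problems are easy. We first prove an unconditional statement for any fixed number of agents (Theorem~\ref{thm:reduction}). On a random instance with identical valuations, a deterministic invariant PO algorithm either gives at most $k$ goods to every agent but one, or can be used to find two bundles whose values are exponentially close in $k$. Finding such bundles is the number balancing problem, and it is at least as hard as worst-case lattice problems when $k$ is a fixed power of the number $m$ of goods. Under a standard lattice assumption, a polynomial-time algorithm must therefore be nearly dictatorial for infinitely many $m$ (Theorem~\ref{thm:dictator}). Menon and Larson asked whether approximate-stability, EF1 and PO can be achieved in polynomial time for two agents. Under the same assumption they cannot, whatever stability factor is allowed (Corollary~\ref{cor:ef1}).

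The hardness does not come from finding a good allocation: with identical valuations, every allocation is PO. It comes from deciding when to change the allocation. As one agent's report drifts, efficiency soon forces a change, and invariance permits a change only where she is exactly indifferent between two bundles. By locating the change we can read off the two bundles.

We then show that an arbitrarily small loss of efficiency removes the obstacle for two agents (Theorem~\ref{thm:fptas}). We give an approximately-stable algorithm that is exactly EF1 and $(1+\eps)$-PO and runs in time polynomial in $m$ and $1/\eps$. It also gives each agent a $1-\eps$ fraction of her maximin share. Rounding the values, as approximation schemes usually do, would destroy invariance. We use instead a knapsack approximation scheme that never reads a value.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{ML20}. There are $n\ge2$ agents and a set $\G=\{1,\dots,m\}$ of $m\ge2$ goods. Each agent $i$ has an additive valuation $v_i$ with a positive integer value for every good. All valuations in an instance have the same total $T$, and values are written in binary. We treat a valuation as a vector, and for any vector $y$ we write $y(S)=\sum_{g\in S}y_g$. An allocation $A=(A_1,\dots,A_n)$ is an ordered partition of $\G$. Allocation algorithms are deterministic, and $\M_i(v_1,\dots,v_n)$ is the bundle that algorithm $\M$ gives to agent $i$.

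\begin{definition}[efficiency]
An allocation $A$ is \emph{$(1+\eps)$-PO} if there is no allocation $A'$ with $v_j(A'_j)\ge v_j(A_j)$ for all $j$ and $v_i(A'_i)>(1+\eps)v_i(A_i)$ for some $i$. It is \emph{PO} if this holds with $\eps=0$.
\end{definition}

\begin{definition}[fairness]
An allocation $A$ is \emph{EF1} if, whenever $v_i(A_i)<v_i(A_j)$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$. For two agents, let $\mu_i=\max_S\min\{v_i(S),v_i(\G\setminus S)\}$ be the (pairwise) maximin share of agent $i$. The allocation is \emph{$(1-\eps)$-PMMS} if $v_i(A_i)\ge(1-\eps)\mu_i$ for both agents.
\end{definition}

An algorithm has one of these properties if all of its outputs do.

\subsection{Stability}

A \emph{trade} is a nonzero vector $x\in\{-1,0,1\}^m$, that is, the difference of the indicator vectors of two distinct bundles. Valuations $v$ and $v'$ are \emph{equivalent} if they induce the same weak order on bundles. This means that $v\cdot x$ and $v'\cdot x$ have the same sign for every trade $x$.

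\begin{definition}[invariance]
An algorithm $\M$ is \emph{invariant} if
\[
v_i(\M_i(v_i,v_{-i}))=v_i(\M_i(v_i',v_{-i}))
\]
for every agent $i$, every instance $(v_i,v_{-i})$, and every $v_i'$ that is equivalent to $v_i$ and has the same total.
\end{definition}

\begin{definition}[approximate-stability \cite{ML20}]
An invariant algorithm is \emph{$(\lambda,\alpha)$-approximately-stable} if the two utilities displayed above are within a factor $\lambda$ of each other whenever $v_i'$ has the same total as $v_i$, ranks single goods as $v_i$ does, and satisfies $\|v_i-v_i'\|_1\le\alpha$.
\end{definition}

An algorithm is \emph{comparison-based} if it accesses the valuations only through tests of the form ``is $v_i(S)\ge v_i(S')$?''. Such an algorithm runs identically on equivalent reports, so it is invariant. Our lower bounds also cover algorithms that read the values.

\subsection{Lattice problems}

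In $\mathrm{SIVP}_\gamma$, the approximate shortest independent vectors problem, we are given a basis of a $d$-dimensional lattice. We must find $d$ linearly independent lattice vectors, the longest of which is at most $\gamma(d)$ times longer than necessary. The following is a standard assumption of lattice cryptography.

\begin{assumption}\label{ass}
There is no polynomial $\gamma$ for which $\mathrm{SIVP}_\gamma$ can be solved in randomized polynomial time.
\end{assumption}

In the short integer solution problem $\mathrm{SIS}_{q,m',\beta}$, we are given a uniformly random $H\in\Z_q^{d\times m'}$. We must find a nonzero $z\in\Z^{m'}$ with $Hz\equiv0\pmod q$ and $\|z\|_2\le\beta$. We use one result about it, which builds on \cite{Ajt96,MR07}.

\begin{fact}[{\cite[Prop.~5.7 of the full version]{GPV08}}]\label{fact}
Let $m'$, $\beta$ and $q$ be polynomially bounded in $d$, with $q$ prime and $q\ge\beta\cdot\omega(\sqrt{d\log d})$. Suppose that a randomized polynomial-time algorithm solves $\mathrm{SIS}_{q,m',\beta}$ with probability at least $1/\mathrm{poly}(d)$ for all large $d$. Then $\mathrm{SIVP}_\gamma$ can be solved in randomized polynomial time for some $\gamma=\beta\cdot\widetilde O(\sqrt d)$.
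\end{fact}

\subsection{Two questions about the assumptions}

\textbf{Is a complexity assumption needed?} Yes. If $\mathrm P=\mathrm{NP}$, the two knapsack problems in Algorithm~1 below can be solved exactly, with ties broken lexicographically. This gives a polynomial-time invariant algorithm for two agents that is EF1 and PO.

\medskip\noindent
\textbf{Does the binary encoding matter?} Yes. Our hard instances have values with $O(m)$ digits. For two agents, Algorithm~1 with $\eps=1/T$ is exactly PO and takes time polynomial in $m$ and $T$.

\section{Related work}

\textbf{Stability and efficient fair division.} The closest work is \cite{ML20}. It shows that EF1 and PO are incompatible with exact stability under all mistakes that preserve the ranking of single goods. Invariance is much weaker, and rank-leximin, which also appears in Ramaekers \cite{Ram13}, achieves it. Without invariance, EF1 and PO can be achieved in polynomial time for any fixed number of agents \cite{Mah24}. Hardness results such as \cite{KBKZ09,BT26} concern testing PO, or deciding whether allocations with stronger guarantees exist. They do not bear on an algorithm that may choose any EF1 and PO allocation. Dang et al.\ \cite{DHMPSV26} study how much envy inaccurate reports cause, which is a different concern from ours.

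\medskip\noindent
\textbf{Number balancing.} Karmarkar and Karp \cite{KK82} balance $m$ numbers to within $2^{-\Theta(\log^2m)}$ in polynomial time. Hoberg et al.\ \cite{HRRY17} connect the worst-case problem to lattices. Vafa and Vaikuntanathan \cite{VV25} prove lattice hardness for random inputs. Our Lemma~\ref{lem:sis} is a simple variant of such reductions, included for completeness; the new step is the reduction from number balancing to allocation.

That step uses the density of random subset sums, a subject studied by Lueker \cite{Lue98} and, with Fourier methods, by Borgs, Chayes and Pittel \cite{BCP01}. We need density in every large subcollection at once, because the algorithm chooses the subcollection. Recovering a hyperplane by searching for a decision boundary is familiar from attacks on linear classifiers \cite{LM05}.

\medskip\noindent
\textbf{Algorithms that use comparisons.} Bu et al.\ \cite{BLLST24} study the number of bundle comparisons needed for fairness guarantees such as EF1. Kane et al.\ \cite{KLMZ17} show that a long sorted list of Boolean vectors has linear structure from which further comparisons can be inferred. Cohen-Addad et al.\ \cite{Coh25} use this to optimize over any set system with polynomially many comparisons, though not necessarily in polynomial time. Our Lemma~\ref{lem:gap} is in the same spirit, and is proved with the standard bound on leverage scores. We combine it with the knapsack dynamic program \cite{NU69} and list trimming \cite{IK75}.

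Knapsack approximation that reads the values has been used to maximize welfare subject to EF1 for two agents \cite{BLLST22}. Barat et al.\ \cite{BBDM26} study fractional knapsack in a different comparison model.

\section{Invariance and Pareto Optimality in Polynomial Time}

The number of agents $n$ is fixed throughout this section, and constants may depend on it.

\subsection{The random instances}

Draw $y$ uniformly from $[1,2)^m$. Let $W=4\cdot6^m$, and give every agent the valuation $w$ defined by
\begin{equation}\label{eq:w}
w_g=4\left(3^m\lfloor2^my_g\rfloor+3^{g-1}\right).
\end{equation}
Thus $w$ is a scaled and rounded copy of $y$, with a label for each good in the low-order digits.

\begin{obs}\label{obs:w}
\begin{enumerate}[label=\roman*)]
\item For every good $g$, we have $W\le w_g\le2W$ and $|w_g/W-y_g|\le2^{-m}$.
\item For every trade $x$, the number $w\cdot x$ is a nonzero multiple of $4$, and $x$ can be recovered from it in polynomial time.
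\end{enumerate}
\end{obs}
\begin{proof}
For i), both $w_g/W$ and $y_g$ lie in the interval of length $2^{-m}$ that starts at $2^{-m}\lfloor2^my_g\rfloor$. For ii), note that $w\cdot x/4\equiv\sum_gx_g3^{g-1}\pmod{3^m}$. Every residue modulo $3^m$ has exactly one expansion of this form with digits in $\{-1,0,1\}$.
\end{proof}

\subsection{Is there always an almost even exchange?}

An algorithm sees the values before it allocates, so it could try to choose bundles between which no exchange is nearly even. The next lemma shows that it cannot.

\begin{lemma}\label{lem:dense}
For every $\rho\in(0,\frac12]$ there are constants $c_1\in(0,1)$ and $s_0$ such that the following holds with probability $1-O(e^{-c_1m})$ over $y$. For every $L\subseteq\G$ with $|L|\ge\rho m$ and every real $s\in[s_0,\rho m/2]$, some $Y\subseteq L$ satisfies
\[
|y(Y)-s|\le e^{-c_1s}.
\]
\end{lemma}

We first show that no frequency is close to a common period of many of the values. This is a property of $y$ alone, so no union bound over $L$ is needed. We then take a random subset of $L$ with expected value $s$, and use a Fej\'er kernel to show that its value is sometimes very close to $s$.

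\begin{proof}
Let $\kappa=\rho/20$, $\Theta=e^{\rho^2m/16}$ and $c_1=\kappa^2/100$. Call $y$ \emph{spread} if, for every $\theta\in[1,\Theta]$, at most $\rho m/2$ goods have $\theta y_g$ within distance $\kappa$ of $2\pi\Z$.

\medskip\noindent\textbf{Step 1. Almost every $y$ is spread.}
Fix $\theta\ge1$. The number $\theta y_g$ is uniform on an interval of length $\theta$, which is covered by at most $\theta/(2\pi)+1$ periods. So it is within $2\kappa$ of $2\pi\Z$ with probability at most $4\kappa(\frac1{2\pi}+\frac1\theta)\le\rho/4$. By Hoeffding's inequality, more than $\rho m/2$ goods have this property with probability at most $e^{-\rho^2m/8}$.

Take a union bound over the grid $1,1+\kappa/2,\dots$ in $[1,\Theta]$, which has at most $2\Theta/\kappa$ points. Moving $\theta$ to a nearest grid point changes each $\theta y_g$ by at most $\kappa$. Hence $y$ is spread with probability at least $1-(2/\kappa)e^{-\rho^2m/16}=1-O(e^{-c_1m})$.

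\medskip\noindent\textbf{Step 2. A random subset.}
Fix a spread $y$, and fix $L$ and $s$. Let $p=s/y(L)$, so that $p\le\frac12$ and $p|L|\ge s/2$. Put each good of $L$ into $Y$ independently with probability $p$, and let $Z=y(Y)-s$. Then $Z$ has mean zero and variance
\[
\sigma^2=p(1-p)\sum_{g\in L}y_g^2\in[s/2,\,2s].
\]
Let $\varphi(\theta)=\mathbb E\,e^{\mathrm i\theta Z}$. Since $|1-p+pe^{\mathrm iu}|^2=1-2p(1-p)(1-\cos u)\le e^{-p(1-\cos u)}$,
\[
|\varphi(\theta)|\le\exp\Big(-\frac p2\sum_{g\in L}(1-\cos\theta y_g)\Big).
\]
We have $1-\cos u\ge u^2/3$ for $|u|\le2$. Also, when $1\le|\theta|\le\Theta$, at least half the goods of $L$ satisfy $1-\cos\theta y_g\ge1-\cos\kappa\ge\kappa^2/3$. Therefore
\begin{equation}\label{eq:phi}
|\varphi(\theta)|\le e^{-s\theta^2/6}\ \text{ for }|\theta|\le1,
\qquad
|\varphi(\theta)|\le e^{-s\kappa^2/24}\ \text{ for }1\le|\theta|\le\Theta.
\end{equation}

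\medskip\noindent\textbf{Step 3. Smoothing.}
Let $\Lambda=e^{s\kappa^2/48}$, which lies in $[1,\Theta]$, and define
\[
F(z)=\int_{-\Lambda}^{\Lambda}\Big(1-\frac{|\theta|}\Lambda\Big)e^{\mathrm i\theta z}\,d\theta .
\]
For $z\ne0$ we have $F(z)=4\sin^2(\Lambda z/2)/(\Lambda z^2)\le4/(\Lambda z^2)$. Moreover,
\[
\mathbb E\,F(Z)=\int_{-\Lambda}^\Lambda\Big(1-\frac{|\theta|}\Lambda\Big)\varphi(\theta)\,d\theta .
\]
By \eqref{eq:phi}, the range $1\le|\theta|\le\Lambda$ contributes at most $2\Lambda\cdot\Lambda^{-2}=2/\Lambda$ in absolute value. The range $|\theta|\le1$ contributes $I/\sigma$, where $I$ is the real number
\[
I=\int_{-\sigma}^{\sigma}\Big(1-\frac{|u|}{\sigma\Lambda}\Big)\varphi(u/\sigma)\,du .
\]

Consider any sequence of choices of $(m,y,L,s)$ as above with $s\to\infty$. Along it $\sigma\to\infty$, and $Z$ is a sum of independent centred variables bounded by $2$. Lindeberg's central limit theorem gives $\varphi(u/\sigma)\to e^{-u^2/2}$ for every $u$. By \eqref{eq:phi} the integrand is bounded by $e^{-u^2/12}$ in absolute value, so $I\to\sqrt{2\pi}$ by dominated convergence. Since this holds along every such sequence, there is an $s_0$, depending only on $\rho$, such that $I\ge2$ whenever $s\ge s_0$.

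After increasing $s_0$ we also have $\Lambda\ge2\sigma$, and so $\mathbb E\,F(Z)\ge2/\sigma-2/\Lambda\ge1/\sigma$. Some outcome thus has $F(Z)\ge1/\sigma$. For that outcome,
\[
|Z|\le2\sqrt{\sigma/\Lambda}\le2(2s)^{1/4}e^{-s\kappa^2/96}.
\]
This is at most $e^{-c_1s}$ if $s_0$ is large enough.
\end{proof}

\subsection{An invariant algorithm is nearly dictatorial or balances numbers}

The next theorem makes no complexity assumption and uses the algorithm as a black box.

\begin{theorem}\label{thm:reduction}
For every $n\ge2$ there are constants $c>0$ and $k_0$, and a deterministic procedure, with the following property. Let $m,k,b$ be positive integers with $k_0\le k\le m/(8n)$ and $b\le ck$, and put $\delta=2^{-b}$. Let $\M$ be invariant and $(1+\frac{\delta}{16m})$-PO on instances with $n$ agents and $m$ goods. Then, with probability $1-O(e^{-cm})$ over $y$, at least one of the following holds.
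\begin{enumerate}[label=\roman*)]
\item In $\M(w,\dots,w)$, all agents except at most one receive at most $k$ goods.
\item Given $w$ and $b$, the procedure returns a trade $x$ with $|y\cdot x|\le\delta$.
\end{enumerate}
The procedure makes $O(m)$ calls to $\M$, on instances with $O(m)$-bit values, and uses polynomial additional time.
\end{theorem}

One agent will move value from one of her goods to another. Lemma~\ref{lem:dense} shows that a very small transfer forces her bundle to change. Binary search then finds a transfer at which she is indifferent between two bundles, and the labels in \eqref{eq:w} identify the corresponding trade.

\begin{proof}
Apply Lemma~\ref{lem:dense} with $\rho=1/(2n)$, and assume that $y$ satisfies its conclusion. Let $c=c_1/2$, so that $\delta\ge e^{-c_1k/2}$ and $\delta\ge2^{-m/2}$. We can choose $k_0\ge s_0+1$ so large that
\begin{equation}\label{eq:err}
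e^{-c_1(k-1)}\le\delta/32,\qquad m2^{-m}\le\delta/32,\qquad\delta W\ge24 .
\end{equation}

The procedure first computes $A=\M(w,\dots,w)$. Suppose that i) fails, and let $i$ be an agent who comes second when the bundles are sorted by decreasing size. Then $k+1\le|A_i|\le m/2$. Pick distinct goods $h,j\in A_i$ and an odd integer $\tau\in[\delta W/4,\delta W/3]$.

For odd $t\in[1,\tau]$, obtain $v^t$ from $w$ by subtracting $t$ from the value of $h$ and adding $t$ to the value of $j$. This is a positive valuation with the same total as $w$. Let $B(t)$ be the bundle that $\M$ gives to $i$ when she reports $v^t$ and everyone else reports $w$. For every trade $x$,
\begin{equation}\label{eq:vt}
v^t\cdot x=w\cdot x+t(x_j-x_h).
\end{equation}

\begin{claim}\label{clm:start}
Each $v^t$ gives distinct values to distinct bundles, and $B(1)=A_i$.
\end{claim}
\begin{proof}
In \eqref{eq:vt}, the first term is a nonzero multiple of 4. The second is either zero or not a multiple of 4, since $t$ is odd. So the sum is never zero.

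When $t=1$, the second term has absolute value at most 2 and cannot change the sign. Hence $v^1$ is equivalent to $w$, and invariance gives $w(B(1))=w(A_i)$. By Observation~\ref{obs:w}, $B(1)=A_i$.
\end{proof}

\begin{claim}\label{clm:end}
$B(\tau)\ne A_i$.
\end{claim}
\begin{proof}
Suppose that $B(\tau)=A_i$. In the allocation returned when $i$ reports $v^\tau$, the other agents hold at least $m/2$ goods in all. So one of them, say $i'$, holds a bundle $L$ with $|L|\ge\rho m$.

Choose $X\subseteq A_i$ with $|X|=k$, $h\in X$ and $j\notin X$. The number $s=y(X)-\delta/16$ lies in $[k-1,2k]\subseteq[s_0,\rho m/2]$. Let $Y\subseteq L$ be the set given by Lemma~\ref{lem:dense}. By Observation~\ref{obs:w} and \eqref{eq:err},
\[
\left|\frac{w(X)-w(Y)}W-\frac\delta{16}\right|\le e^{-c_1(k-1)}+m2^{-m}\le\frac\delta{16}.
\]
Thus $0\le w(X)-w(Y)\le\delta W/8$.

Let $i$ and $i'$ exchange $X$ and $Y$. Agent $i'$ has valuation $w$ and is not worse off. Agent $i$ gains
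\[
v^\tau(Y)-v^\tau(X)=w(Y)-w(X)+\tau\ge\delta W/8 .
\]
Her utility before the exchange was $w(A_i)\le mW$, so it grows by a factor of at least $1+\delta/(8m)$. This contradicts the efficiency guarantee of $\M$.
\end{proof}

The procedure now runs a binary search over odd numbers, maintaining $t<t'$ with $B(t)=A_i\ne B(t')$. By the two claims it can start from $1$ and $\tau$. After $O(\log\tau)=O(m)$ calls it has an odd $t\le\tau-2$ with $B(t)\ne B(t+2)$.

These two bundles have different values under $v^t$, by Claim~\ref{clm:start}. Since $\M$ is invariant, $v^t$ and $v^{t+2}$ are not equivalent. So there is a trade $x$ for which $v^t\cdot x$ and $v^{t+2}\cdot x$ have opposite signs. By \eqref{eq:vt}, $x_h\ne x_j$. Replacing $x$ by $-x$ if necessary, we may assume that $x_h-x_j\in\{1,2\}$.

As a function of a real parameter, the right side of \eqref{eq:vt} vanishes at $(w\cdot x)/(x_h-x_j)$. This number is an integer and lies strictly between $t$ and $t+2$. Hence
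\[
w\cdot x\in\{t+1,\ 2(t+1)\}.
\]
The procedure tries to decode both numbers using Observation~\ref{obs:w}, and returns a trade $x$ whose value $w\cdot x$ is one of them. For this trade,
\[
|y\cdot x|\le2\tau/W+m2^{-m}\le2\delta/3+\delta/32\le\delta . \qedhere
\]
\end{proof}

\subsection{How fair can a polynomial-time algorithm be?}

Balancing random numbers finely enough solves SIS. The proof, which writes the columns of a matrix as base-$q$ digits, is in Appendix~\ref{app:sis}.

\begin{lemma}\label{lem:sis}
Let $q\ge3$ be prime. Suppose that a procedure, given $w$ for a uniform $y\in[1,2)^m$, returns a trade $x$ with $|y\cdot x|\le q^{-d}$ with probability $p$. Then one call to it and polynomial additional time solve $\mathrm{SIS}_{q,m+d,\beta}$ for $\beta=2m\sqrt d$ with probability at least $p/2$.
\end{lemma}

In both applications, $m$ is a polynomially bounded function of $d$, and we set
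\begin{equation}\label{eq:par}
\beta=2m\sqrt d,\qquad q\text{ a prime in }[\beta d,2\beta d],\qquad b=\lceil d\log_2q\rceil .
\end{equation}
These parameters satisfy the conditions of Fact~\ref{fact}, and $2^{-b}\le q^{-d}$.

\begin{theorem}\label{thm:dictator}
Suppose that Assumption~\ref{ass} holds, and fix $n\ge2$, $\eta\in(0,1)$ and $a>0$. Let $\M$ be a deterministic polynomial-time algorithm for $n$ agents that is invariant and PO, or even just invariant and $(1+2^{-m^\eta})$-PO. Then for infinitely many $m$, with probability at least $1-m^{-a}$ over $y$, all agents but one receive at most $m^\eta$ goods in $\M(w,\dots,w)$.
\end{theorem}
\begin{proof}
Suppose not. Then for all large $m$, with probability greater than $m^{-a}$, at least two agents receive more than $m^\eta$ goods.

Given $d$, let $m=d^{\lceil2/\eta\rceil}\ge d^3$ and $k=d^2\le m^\eta$, and use \eqref{eq:par}. Then $b=O(d\log d)$. For large $d$ we therefore have
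\[
k_0\le k\le\frac m{8n},\qquad b\le ck,\qquad2^{-m^\eta}\le2^{-d^2}\le\frac{2^{-b}}{16m}.
\]
By Theorem~\ref{thm:reduction}, we can find a trade with $|y\cdot x|\le q^{-d}$ in polynomial time, with probability at least $m^{-a}-O(e^{-cm})$. By Lemma~\ref{lem:sis} and Fact~\ref{fact}, this contradicts Assumption~\ref{ass}.
\end{proof}

On these instances, an agent with at most $m^\eta$ goods has at most a $2m^{\eta-1}$ fraction of the total value. The theorem therefore also rules out envy-freeness up to any constant number of goods, and any constant approximation of the maximin share. For EF1, hardness of SIVP at a nearly quadratic factor is enough.

\begin{corollary}\label{cor:ef1}
Fix $n\ge2$. If a deterministic polynomial-time algorithm for $n$ agents is invariant, EF1 and PO, then $\mathrm{SIVP}_\gamma$ can be solved in randomized polynomial time for some $\gamma=\widetilde O(d^2)$. The same follows from an algorithm that, for each given $\eps>0$, is invariant, EF1 and $(1+\eps)$-PO, and that runs in time polynomial in the input length and $\log(1/\eps)$.
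\end{corollary}
\begin{proof}
Some agent holds at least $m/n$ goods. All values lie in $[W,2W]$, so EF1 forces every agent to hold at least $(m/n-1)/2$ goods. For large $m$, alternative i) of Theorem~\ref{thm:reduction} is thus impossible with $k=\lfloor m/(8n)\rfloor$.

Let $m=\lceil Kd\log_2d\rceil$ for a constant integer $K\ge25n/c$, use \eqref{eq:par}, and take $\eps=2^{-b}/(16m)$. For large $d$ we have $q\le d^3$, and so $b\le3d\log_2d+1\le ck$. Theorem~\ref{thm:reduction}, Lemma~\ref{lem:sis} and Fact~\ref{fact} now give the result, with $\gamma=\beta\cdot\widetilde O(\sqrt d)=\widetilde O(d^2)$.
\end{proof}

Approximately-stable algorithms are invariant by definition. Under Assumption~\ref{ass}, the corollary therefore gives a negative answer to the question about polynomial time in \cite[Sec.~6]{ML20}.

\medskip\noindent
\textbf{Remark:} The bound $m^\eta$ in Theorem~\ref{thm:dictator} cannot be replaced by a constant independent of $\M$. Take two agents, fix $k$, and let $m\ge3k$. Let $S_0$ consist of the $2k$ goods that agent 1 values least. Give agent 2 her favourite bundle $S$ among those with $v_1(S)\le v_1(S_0)$, breaking ties first in agent 1's favour and then by index. Every candidate has at most $2k$ goods, so this takes $m^{O(k)}$ comparisons and time. The result is PO, because any Pareto improvement would also be a candidate. If agent 2's values are within a factor of two of one another, both agents get at least $k$ goods.

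\section{Invariance with Approximate Efficiency for Two Agents}

We now turn to the positive result, for $n=2$. Throughout, $\eps$ is the reciprocal of a positive integer, and ties are broken by a fixed order on goods and bundles.

\subsection{Can knapsack be approximated without reading the values?}

A knapsack approximation scheme keeps its list of candidate bundles short by deleting bundles that are close in value to others. Comparisons let us sort the list, but they do not measure its gaps. Nevertheless, a long sorted list has a gap that is small for \emph{every} valuation consistent with the order, and linear algebra finds it.

\begin{lemma}\label{lem:gap}
Given bundles $S_1,\dots,S_{N+2}$, one can compute in time polynomial in $m$ and $N$ an index $r\in\{2,\dots,N+1\}$ such that
\[
v(S_{r+1})-v(S_{r-1})\le2v(\G)\sqrt{m/N}
\]
for every valuation $v$ with $v(S_1)\le\dots\le v(S_{N+2})$.
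\end{lemma}
\begin{proof}
Let $D$ be the $N\times m$ matrix whose rows are $\mathbf1_{S_{r+1}}-\mathbf1_{S_{r-1}}$, indexed by $r=2,\dots,N+1$. Let $P$ be the orthogonal projection onto the column space of $D$. It is a rational matrix, computable by Gaussian elimination, and its trace is the rank of $D$. Choose $r$ to minimize $P_{rr}$, so that $P_{rr}\le m/N$.

For $v$ as in the statement, the vector $z=Dv$ is nonnegative. The sum of its entries telescopes, giving $\|z\|_1\le2v(\G)$. We have $z=Pz$, and row $r$ of $P$ has Euclidean norm $\sqrt{P_{rr}}$. Hence
\[
z_r\le\sqrt{P_{rr}}\,\|z\|_2\le\sqrt{m/N}\,\|z\|_1\le2v(\G)\sqrt{m/N}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:front}
Let $v$ and $u$ be valuations with total $T$. A comparison-based algorithm computes, in time polynomial in $m$ and $1/\eps$, a list $\Front(v,u)$ of bundles with the following property. For every $S\subseteq\G$, some $S'$ in the list satisfies
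\[
u(S')\le u(S)\qquad\text{and}\qquad v(S')\ge v(S)-\eps T/3 .
\]
\end{lemma}
\begin{proof}
Let $N=36m^3/\eps^2$, so that $2T\sqrt{m/N}=\eps T/(3m)$. Start with the list containing only $\emptyset$. For $h=1,\dots,m$, do the following.
\begin{enumerate}[label=\alph*)]
\item For each bundle $S$ in the list, add $S\cup\{h\}$.
\item While the list contains distinct $S,S'$ with $u(S')\le u(S)$ and $v(S')\ge v(S)$, delete $S$. Then sort the list by $v$. Both $u$ and $v$ now increase strictly along it.
\item While the list has at least $N+2$ members, apply Lemma~\ref{lem:gap} to the first $N+2$ and delete $S_r$.
\end{enumerate}
The list never has more than $2N+2$ members, so the running time is as stated.

Step c) never deletes the first or the last member. So a bundle $S$ deleted in this step lies between two consecutive survivors $S^-$ and $S^+$. The last bundle to be deleted between them had exactly $S^-$ and $S^+$ as its neighbours. Hence $v(S^+)-v(S^-)\le\eps T/(3m)$, and therefore
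\[
u(S^-)\le u(S)\qquad\text{and}\qquad v(S^-)\ge v(S)-\eps T/(3m).
\]

We claim that after round $h$, every $S\subseteq\{1,\dots,h\}$ has a representative $S'$ in the list with $u(S')\le u(S)$ and $v(S')\ge v(S)-h\eps T/(3m)$. Take the previous representative of $S\setminus\{h\}$, and add $h$ to it if $h\in S$. This bundle is present after step a). Replacing it in step b) loses nothing, and replacing it in step c) loses at most $\eps T/(3m)$ in $v$. The claim follows by induction, and $h=m$ gives the lemma.
\end{proof}

\subsection{An approximately-stable, EF1 and almost PO algorithm}

We will start from a fair allocation and improve it for each agent in turn. A Pareto improvement need not preserve EF1, so the starting point has to be chosen with care. We use Graham's greedy partition \cite{Gra69}: take the goods in decreasing order of value, and add each to whichever of two bundles is currently worth less. Call a good $g$ \emph{dominant} for $v$ if $v(g)>v(\G\setminus\{g\})$. The following claim is proved in Appendix~\ref{app:greedy}.

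\begin{claim}\label{clm:greedy}
Let $(C,C')$ be the greedy partition for $v$, with $v(C)\le v(C')$.
\begin{enumerate}[label=\roman*)]
\item If $v(C)\le v(S)<T/2$, then some $g\notin S$ satisfies $v(S)\ge v(\G\setminus S)-v(g)$.
\item If no good is dominant for $v$, then $v(C)\ge T/3$.
\end{enumerate}
\end{claim}

The treatment of dominant goods in the first two lines of the algorithm follows \cite[Sec.~5]{ML20}.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1.} Input: $\eps$, and comparison access to $v_1$ and $v_2$.
\begin{enumerate}[itemsep=2pt]
\item If a good $g$ is dominant for $v_1$, return $(\{g\},\G\setminus\{g\})$.
\item If a good $g$ is dominant for $v_2$, return $(\G\setminus\{g\},\{g\})$.
\item Compute the greedy partition $(C,C')$ for $v_1$. Let $C_1$ be the part that agent 2 values less.
\item Among $C_1$ and the bundles $S\in\Front(v_1,v_2)$ with $v_2(S)\le v_2(\G\setminus S)$, let $B_1$ be agent 1's favourite. Let $B_2=\G\setminus B_1$.
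\item Among $B_2$ and the bundles $S\in\Front(v_2,v_1)$ with $v_1(S)\le v_1(B_2)$, let $A_2$ be agent 2's favourite. Return $(A_1,A_2)$, where $A_1=\G\setminus A_2$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:fptas}
For two agents, Algorithm~1 is comparison-based and runs in time polynomial in $m$ and $1/\eps$, counting each comparison as one step. Its output is EF1, $(1+\eps)$-PO and $(1-\eps)$-PMMS. It is $(3+\frac{9\alpha}T,\alpha)$-approximately-stable for every $\alpha\le T/3$.
\end{theorem}
\begin{proof}
Every step uses only comparisons, so the algorithm is invariant. The running time follows from Lemma~\ref{lem:front}. For fairness and efficiency we consider two cases.

\medskip\noindent\textbf{Case 1. The algorithm stops in line 1 or 2.}
The holder of $g$ has more than $T/2$, so she is not envious and has her maximin share. The other agent has no envy once $g$ is removed. She also has her maximin share, since one part of any partition into two bundles avoids $g$. The holder of $g$ is worse off in every allocation that takes $g$ from her. Any different allocation that leaves $g$ with her takes a good from the other agent. So the output is PO.

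\medskip\noindent\textbf{Case 2. The algorithm stops in line 5.}
By construction and Claim~\ref{clm:greedy},
\begin{equation}\label{eq:chain}
v_1(A_1)\ge v_1(B_1)\ge v_1(C_1)\ge v_1(C)\ge T/3,
\qquad v_2(A_2)\ge v_2(B_2)\ge T/2 .
\end{equation}
So agent 2 is not envious and has her maximin share. By Claim~\ref{clm:greedy}, the EF1 condition holds for agent 1.

Lemma~\ref{lem:front}, applied to lines 4 and 5, gives for every bundle $S$
\begin{align}
v_2(S)\le T/2&\ \Longrightarrow\ v_1(S)\le v_1(B_1)+\eps T/3\le(1+\eps)v_1(A_1),\label{eq:one}\\
v_1(S)\le v_1(B_2)&\ \Longrightarrow\ v_2(S)\le v_2(A_2)+\eps T/3\le(1+\eps)v_2(A_2).\label{eq:two}
\end{align}
Let $A'$ be at least as good as $A$ for both agents. By \eqref{eq:chain}, $v_2(A_1')\le T/2$ and $v_1(A_2')\le v_1(B_2)$. Applying \eqref{eq:one} to $A_1'$ and \eqref{eq:two} to $A_2'$ shows that $A$ is $(1+\eps)$-PO.

One part of agent 1's maximin partition is worth at most $T/2$ to agent 2. So \eqref{eq:one} gives $\mu_1\le(1+\eps)v_1(A_1)$, and $A$ is $(1-\eps)$-PMMS.

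\medskip\noindent\textbf{Stability.}
If line 1 applies, agent 2's report has no effect on the outcome. Apart from agent 2 in that situation, each agent receives at least $T/3$ according to her report. This is \eqref{eq:chain} in Case 2. It is clear for the holder of a dominant good, and in line 2 agent 1 loses only one good, which is not dominant for her.

Two valuations with equal totals and $L_1$ distance at most $\alpha$ differ by at most $\alpha/2$ on any bundle. So the true utilities from the correct and the mistaken report both lie in $[T/3-\alpha/2,\,T]$. For $\alpha\le T/3$, they differ by a factor of at most $6T/(2T-3\alpha)\le3+9\alpha/T$.
\end{proof}

With $\eps=1/T$, the additive errors in \eqref{eq:one} and \eqref{eq:two} are smaller than 1. Since values are integers, the output is then exactly PO and PMMS.

\section{Discussion}

For two agents, any two of the following requirements can be met together with EF1: invariance, exact Pareto optimality, and polynomial time. Under Assumption~\ref{ass}, a deterministic algorithm cannot meet all three, even if EF1 is weakened to a guarantee of $m^\eta$ goods per agent on our instances. The fast algorithms for EF1 and PO thus rely, unavoidably under that assumption, on features of the reports that carry no information about preferences.

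Theorem~\ref{thm:fptas} shows that the conflict is confined to very fine efficiency guarantees. Theorem~\ref{thm:reduction} also gives evidence that its dependence on $\eps$ is of the right kind. Take $k$ and $b$ linear in $m$. An invariant, EF1 and $(1+\eps)$-PO algorithm with running time $(1/\eps)^{o(1)}$ times a polynomial would then balance $m$ random numbers to within $2^{-\Omega(m)}$ in time $2^{o(m)}$. We know of no algorithm that does this.

Several questions remain. Our lower bound concerns exact invariance, as defined in \cite{ML20}, and does not show that the utilities under equivalent reports must differ by much. It also does not cover randomized algorithms whose output distribution alone is invariant. We do not know whether Assumption~\ref{ass} can be replaced by $\mathrm P\ne\mathrm{NP}$. Finally, the lower bound holds for every fixed number of agents, but the approximation scheme is for two, and it would be interesting to extend it.

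\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:sis}}\label{app:sis}

\begin{proof}
Write the SIS input as $H=[H_1\mid H_2]$, where $H_2$ is $d\times d$. The matrix $H_2$ is singular modulo $q$ with probability at most $\sum_{r=1}^dq^{-r}<\frac12$. Condition on its being invertible. Then $R=H_2^{-1}H_1$ is uniform in $\Z_q^{d\times m}$. Represent its entries in $\{0,\dots,q-1\}$, draw $u_1,\dots,u_m$ independently and uniformly from $[0,1)$, and set
\[
y_g=1+\sum_{r=1}^dR_{rg}q^{-r}+u_gq^{-d}.
\]
The vector $y$ is uniform in $[1,2)^m$. The integer $\lfloor2^my_g\rfloor$ depends on $u_g$ only through $\lfloor2^mu_g\rfloor$, so $w$ can be sampled with $m$ random bits per good.

Call the procedure. With probability $p$ it returns a trade $x$ with $|y\cdot x|\le q^{-d}$. For each $r\le d$ and each good $g$, we can write $q^ry_g$ as a multiple of $q$ plus $R_{rg}+f_{rg}$, where $0\le f_{rg}<1$. Hence
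\[
q^r(y\cdot x)-\sum_gf_{rg}x_g
\]
is an integer that is congruent to $(Rx)_r$ modulo $q$ and has absolute value at most $m+1$.

Let $e\in\Z^d$ consist of the residues of $Rx$ modulo $q$ of least absolute value, so that $\|e\|_\infty\le m+1$. Output $z=(x,-e)$. This vector is nonzero, and $Hz\equiv H_2(Rx-e)\equiv0\pmod q$. Finally, $\|z\|_2^2\le m+d(m+1)^2\le4m^2d$, since $m\ge2$.
\end{proof}

\subsection{Proof of Claim~\ref{clm:greedy}}\label{app:greedy}

\begin{proof}
Let $g_1,\dots,g_m$ be the goods in the order in which they are processed, and let $g_\ell$ be the last good added to $C'$. Just before that step, this bundle was worth no more than the other one. Therefore
\begin{equation}\label{eq:greedy}
v(C')-v(C)\le v(g_\ell).
\end{equation}

For i), note that $v(S)<T/2\le v(C')$, so $S$ does not contain $C'$. It therefore omits some $g_j$ with $j\le\ell$. Since $v(S)\ge v(C)$,
\[
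v(\G\setminus S)-v(S)\le v(C')-v(C)\le v(g_\ell)\le v(g_j).
\]

For ii), if $C'$ is a single good, then $v(C)\ge T/2$ because that good is not dominant. Otherwise $g_\ell$ is a least valuable good among the two or more in $C'$, so $v(g_\ell)\le v(C')/2$. Then \eqref{eq:greedy} gives $v(C)\ge v(C')/2$, which means that $v(C)\ge T/3$.
\end{proof}

\end{document}
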